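# A Viscosity Method for Generalized Equilibrium, Fixed Point and Variational Inequality Problems That Need Not Have a Common Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity iteration of Liu, Zeng and Huang (2009) without assuming that its constraints have a common solution. The step sizes are proportional, vary regularly and tend to zero. Each fixed point mapping is either of projection type, or is an arbitrary nonexpansive mapping relaxed in proportion to the step. If a Kuhn–Tucker point exists and the weighted ratio of squared step to viscosity weight has a finite positive limit, we prove strong convergence and identify the limit by a primal-dual variational inequality. A zero limit is covered under a maximality assumption. When all mappings are relaxed and the domain is bounded, the existence and maximality assumptions hold automatically, and the quadratic threshold is sharp for power-law parameters. We also answer, for steps of bounded variation, two questions of Sulaver on the critical scale.

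## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $\Phi:C\times C\to\mathbb R$ and $\Psi:C\to H$, the generalized equilibrium problem asks for a point of
$$\Omega=\{u\in C:\Phi(u,v)+\langle\Psi u,v-u\rangle\ge0\ \ \forall v\in C\}.$$
For $\Psi=0$ this is the equilibrium problem of [1, 2]. For $\Phi=0$ and $\Psi=A$ it is the variational inequality, with solution set $\mathrm{VI}(A,C)$. We call $A$ *$\varrho$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\varrho\|Ax-Ay\|^2$, and we write $F(T)$ for the fixed point set of $T$.

In 2007, Takahashi and Takahashi [4] applied Moudafi's viscosity method [3] to an equilibrium problem and one nonexpansive mapping. Yao et al. [5] treated infinitely many mappings $T_k$, using the nested mappings $S_n$ of [6]. In 2009, Liu, Zeng and Huang [7] considered
$$u_n=J_{r_n}(x_n-r_n\Psi x_n),\quad y_n=P_C(u_n-\lambda_nAu_n),\quad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nS_ny_n,\tag{1.1}$$
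where $J_r$ is the resolvent of $\Phi$ and $f$ is a contraction. They proved strong convergence for slowly varying steps bounded away from zero, provided that
$$F:=\bigcap_kF(T_k)\cap\Omega\cap\mathrm{VI}(A,C)\ne\emptyset.\tag{1.2}$$

Later work on such schemes weakened the control conditions and kept (1.2); see Aoyama and Kohsaka [8] and Sulaver [9]. The closest result is another paper of Sulaver [10]. For one resolvent followed by one fixed point step, it shows that $\alpha_n=o(r_n^2)$ guarantees convergence to a common solution, and that the exponent is sharp. At the critical scale $\alpha_n\sim cr_n^2$ it finds the limit in a linear model, where the bifunction comes from a skew operator with zero compression to the fixed subspace and the fixed point mapping strictly contracts the orthogonal complement. It asks what happens without each of these two restrictions.

Without (1.2), constant steps lead to step-dependent cycles; see [13] for two resolvents. With vanishing steps, Passty [12] obtained weak convergence of averages of products of resolvents. The cycles themselves need not converge as the step vanishes, even for relaxed projections [14].

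In this paper we prove strong convergence without (1.2), in the range $\gamma_nr_n^2/\alpha_n\to s<\infty$ and under the assumptions of Theorem 3.1. The main new case is $0<s<\infty$, where the iteration regularizes the solution and its Lagrange multipliers together. For example, let $A=0$ and $f\equiv a$, and let $T_1=P_Q$ be the only fixed point mapping. For any monotone bifunction satisfying the usual conditions, the limit minimizes $\|p-a\|^2+(s/\pi_1)\|\xi\|^2$ over the solutions $p$ of the equilibrium problem restricted to $Q$ and their multipliers $\xi$, if such pairs exist. Here $\pi_1$ is the first weight in $S_n$.

The proof writes one pass of (1.1) as a Runge–Kutta step with infinitely many stages. The quadratic form we use is that of algebraic stability, due to Burrage and Butcher [15]. Kuhn–Tucker sets of monotone inclusions are standard [16], and our averaging argument is a weighted, local version of Passty's. The case $s=0$ belongs to the classical regime of iterative regularization; compare Bruck [11].

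## 2. Preliminaries

We use standard facts on maximal monotone operators, the demiclosedness principle and Kirszbraun's extension theorem; see [17] for background. The normal cone to a closed convex set $Q$ is denoted by $N_Q$. The bifunction is assumed to satisfy:

- (a1) $\Phi(u,u)=0$;
- (a2) $\Phi(u,v)+\Phi(v,u)\le0$;
- (a3) $\limsup_{t\downarrow0}\Phi(tw+(1-t)u,v)\le\Phi(u,v)$;
- (a4) $\Phi(u,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** (see [1, 2]). *For $r>0$ and $x\in H$, exactly one point $u=J_rx\in C$ satisfies $\Phi(u,v)+r^{-1}\langle v-u,u-x\rangle\ge0$ for all $v\in C$.*

Put $Bp=\{b:\Phi(p,v)\ge\langle b,v-p\rangle\ \forall v\in C\}$ for $p\in C$, and $Bp=\emptyset$ otherwise. By (a2), Lemma 2.1 and Minty's theorem, $B$ is maximal monotone with resolvent $J_r$. Moreover $B+N_C=B$ and $\Omega=(B+\Psi)^{-1}0$.

**Lemma 2.2** (see [18]). *Let $e_n\ge0$ and $e_{n+1}\le(1-t_n)e_n+t_nh_n+b_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup h_n\le0$ and $\sum|b_n|<\infty$. Then $e_n\to0$.*

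**The data and the scheme.** The mappings $\Psi,A:C\to H$ are inverse-strongly monotone with constants $\phi,\varrho>0$. The mapping $f:C\to C$ is a contraction with constant $\theta<1$, and $G=I-f$. The mappings $T_k:C\to C$ are nonexpansive. By Kirszbraun's theorem we extend $\Psi$, $A$ and $T_k$ to $H$ with the same constants. Fix $\pi_k\in(0,\sigma]$ with $\sigma<1$, and put $\Lambda_0=1$, $\Lambda_k=\pi_1\cdots\pi_k$.

Choose a set $\mathcal J\subset\mathbb N$ of indices to be relaxed and numbers $\tau_n\in(0,1]$. Let $T_{n,k}=(1-\tau_n)I+\tau_nT_k$ for $k\in\mathcal J$, and $T_{n,k}=T_k$ otherwise. Define
$$U^n_{m,m+1}=I,\qquad U^n_{m,k}=\pi_kT_{n,k}U^n_{m,k+1}+(1-\pi_k)I\quad(k\le m),\qquad S_n=U^n_{n,1}.$$
From now on, (1.1) is run with these $S_n$ from some $x_1\in C$. We take $\alpha_n,\beta_n,\gamma_n\ge0$ with sum $1$, and positive steps with $\sup r_n<2\phi$ and $\sup\lambda_n<2\varrho$. For $\mathcal J=\emptyset$ this is exactly the iteration of [7].

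When (1.2) is dropped, we use the following assumption.

**(T)** There are $p_0\in C$ and $c\in(0,1]$ such that $\sup_k\|T_kp_0-p_0\|<\infty$ and every $T_k$ with $k\notin\mathcal J$ is of *projection type*. This means that there are a Hilbert space $H_k$, linear operators $E_k:H\to H_k$ and $R_k:H_k\to H_k$ of norm at most $1/c$, and a closed convex set $Q_k\ni E_kp_0$, such that
$$2\langle R_k\eta,\eta\rangle\ge\max\{\|E_k^*\eta\|^2,\ c\|\eta\|^2\}\qquad(\eta\in H_k),\tag{2.1}$$
and each $v\in C$ admits $\eta\in H_k$ with
$$T_kv=v-E_k^*\eta,\qquad \eta\in N_{Q_k}(E_kv-R_k\eta).\tag{2.2}$$

If $E_kp\in Q_k$, then (2.2) gives $\langle R_k\eta,\eta\rangle\le\langle E_k^*\eta,v-p\rangle$. Hence $\|\eta\|\le2c^{-2}\|v-p_0\|$, and $F(T_k)=C\cap E_k^{-1}Q_k$.

If $\mathcal J=\mathbb N$, then (T) holds whenever $C$ is bounded or the $T_k$ have a common fixed point. The following mappings have the form (2.1)–(2.2).

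1. Relaxed projections $I+t(P_Q-I)$ with $0<t\le2$. Take $E_k=I$ and $R_k=I/t$.
2. Landweber operators $I-E_k^*(I-P_Q)E_k$ with $\|E_k\|\le\sqrt2$. Take $R_k=I$.
3. Linear nonexpansive $T$ for which $V=I-T$ is *sectorial*, that is, $\langle Vx,y\rangle^2\le M\langle Vx,x\rangle\langle Vy,y\rangle$ for some $M$. This includes all self-adjoint nonexpansive $T$.

For the third case, take $E_k=((V+V^*)/2)^{1/2}$, $H_k=\overline{\operatorname{ran}}\,E_k$ and $Q_k=\{0\}$. Sectoriality gives $V=E_k^*\Gamma E_k$ with $\Gamma$ bounded and $\langle\Gamma h,h\rangle=\|h\|^2$. Then $R_k=\Gamma^{-1}$ is bounded and coercive. On the dense set of vectors $\eta=\Gamma E_kv$ we have $2\langle R_k\eta,\eta\rangle=2\langle Vv,v\rangle\ge\|Vv\|^2=\|E_k^*\eta\|^2$.

**The multiplier space.** For $k\notin\mathcal J$ put $M_k=N_{Q_k}$. For $k\in\mathcal J$ put $H_k=H$, $E_k=I$, $R_k=0$ and $M_k=I-T_k$. Let $\mathbf H$ be the Hilbert space of vectors $\delta=(\delta^1,\delta^2,\delta^3,\delta^4,(\eta_k)_k)$, with $\delta^i\in H$, $\eta_k\in H_k$ and
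$$\|\delta\|^2=\sum_{i=1}^4\|\delta^i\|^2+\sum_k\Lambda_k\|\eta_k\|^2<\infty.$$
Write $d=\delta^1+\dots+\delta^4$ and $g_k=\sum_{j>k}(\Lambda_j/\Lambda_k)E_j^*\eta_j$ for $k\ge0$. Define
$$\begin{aligned}
Ex&=(x,x,x,x,(E_kx)_k),\qquad\text{so that } E^*\delta=d+g_0,\\
L\delta&=\big(0,\ \delta^1+\delta^2,\ \delta^1+\delta^2,\ d,\ (E_k(d+g_k)+R_k\eta_k)_k\big),\\
\mathbf M&=\Psi\times B\times\kappa A\times N_C\times\textstyle\prod_kM_k,
\end{aligned}$$
where $\kappa>0$ is fixed. Since $\sum\Lambda_k<\infty$ and $\sqrt{\Lambda_k}\|g_k\|\le c^{-1}\sum_{j>k}\sigma^{(j-k)/2}\sqrt{\Lambda_j}\|\eta_j\|$, both $E$ and $L$ are bounded.

The factors of $\mathbf M$ are maximal monotone and its graph in $\mathbf H\times\mathbf H$ is nonempty by (T). Thus $\mathbf M$ is maximal monotone. Let $P$ be the projection onto the coordinates $\delta^1$, $\delta^3$ and $\eta_k$, $k\in\mathcal J$. With $\mu=\min\{\phi,\varrho/\kappa,1/2\}$,
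$$\langle\delta-\varepsilon,m-m'\rangle\ge\mu\|P(\delta-\varepsilon)\|^2\qquad(\delta\in\mathbf Mm,\ \varepsilon\in\mathbf Mm').\tag{2.3}$$

The *Kuhn–Tucker set* and the set of *generalized solutions* are
$$\mathbf Z=\{(p,\delta):\delta\in\mathbf MEp,\ E^*\delta=0\},\qquad Z=(E^*\mathbf ME)^{-1}0\subset C.$$
If $p\in F$, then
$$\varepsilon_p=(\Psi p,-\Psi p,\kappa Ap,-\kappa Ap,0)\quad\text{satisfies}\quad(p,\varepsilon_p)\in\mathbf Z,\quad L\varepsilon_p=0.\tag{2.4}$$
So (1.2) implies $\mathbf Z\neq\emptyset$.

**Lemma 2.3.** *Put $q(\delta)=2\langle L\delta,\delta\rangle-\|E^*\delta\|^2$, $\nu_0=(1-\sigma)/4$ and $\nu=c\nu_0$. Then*
$$q(\delta)\ge\|\delta^2\|^2-\|\delta^1\|^2+\|\delta^4\|^2-\|\delta^3\|^2+\sum_k\Lambda_k\big(2\langle R_k\eta_k,\eta_k\rangle-(1-\nu_0)\|E_k^*\eta_k\|^2\big).\tag{2.5}$$
*In particular, $q(\delta)\ge\nu\|\delta\|^2-2\|P\delta\|^2$.*

*Proof.* Let $b_k=E_k^*\eta_k$ and $h_k=g_k+b_k$, so that $g_{k-1}=\pi_kh_k$. Expanding gives
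$$q(\delta)=\|\delta^2\|^2-\|\delta^1\|^2+\|\delta^4\|^2-\|\delta^3\|^2-\|g_0\|^2+2\sum_k\Lambda_k\big(\langle g_k,b_k\rangle+\langle R_k\eta_k,\eta_k\rangle\big).$$
We have $2\langle g_k,b_k\rangle=\|h_k\|^2-\|g_k\|^2-\|b_k\|^2$ and $\sum_{k\ge0}\Lambda_k\|g_k\|^2=\sum_{k\ge1}\Lambda_k\pi_k\|h_k\|^2$. Therefore
$$2\sum_k\Lambda_k\langle g_k,b_k\rangle-\|g_0\|^2=\sum_k\Lambda_k\big((1-\pi_k)\|h_k\|^2-\|b_k\|^2\big).$$
Since $b_k=h_k-\pi_{k+1}h_{k+1}$, we have $\sum\Lambda_k\|b_k\|^2\le4\sum\Lambda_k\|h_k\|^2$. This proves (2.5). The bracket in (2.5) is at least $\nu\|\eta_k\|^2$ for $k\notin\mathcal J$, by (2.1), and at least $-\|\eta_k\|^2$ for $k\in\mathcal J$. This gives the last assertion. □

**Lemma 2.4.** *A pair $(p,\delta)$ lies in $\mathbf Z$ if and only if*
$$\ell(p,\delta):=\langle\delta,Ex-m\rangle+\langle\varepsilon,m-Ep\rangle\ge0\tag{2.6}$$
*for all $x\in H$ and all $(m,\varepsilon)$ in the graph of $\mathbf M$. Hence $\mathbf Z$ is closed and convex. The vector $P\delta$ is constant on $\mathbf Z$. If $\mathbf Z\ne\emptyset$ and $s>0$, exactly one pair $(z_s,\zeta_s)\in\mathbf Z$ satisfies*
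$$\langle z_s-f(z_s),p-z_s\rangle+s\langle L\zeta_s,\delta-\zeta_s\rangle\ge0\qquad\forall(p,\delta)\in\mathbf Z.\tag{2.7}$$

*Proof.* Varying $x$ in (2.6) forces $E^*\delta=0$. When $E^*\delta=0$, (2.6) reads $\langle\delta-\varepsilon,Ep-m\rangle\ge0$, which by maximality means $\delta\in\mathbf MEp$.

For two pairs in $\mathbf Z$ we have $\langle\delta-\delta',Ep-Ep'\rangle=0$, so $P\delta=P\delta'$ by (2.3). Lemma 2.3 then gives $2\langle L(\delta-\delta'),\delta-\delta'\rangle\ge\nu\|\delta-\delta'\|^2$. Thus $(p,\delta)\mapsto(Gp,sL\delta)$ is Lipschitz and strongly monotone on $\mathbf Z$, and (2.7) is uniquely solvable. □

**Lemma 2.5.** *Suppose $\sup_k\|T_kp_0-p_0\|<\infty$ for some $p_0\in C$. Then the limits $v_{n,k}=\lim_mU^n_{m,k+1}y_n$ exist for $k\ge0$ and are bounded in $k$. With $w_n=v_{n,0}$,*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nw_n+\chi_n,\qquad\|\chi_n\|=O\big(\sigma^n(1+\|x_n\|)\big).\tag{2.8}$$
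*If (T) holds, $\lambda_n=\kappa r_n$ and $\tau_n=r_n$, then there is $\delta_n\in\mathbf H$ with*
$$w_n=x_n-r_nE^*\delta_n,\qquad\delta_n\in\mathbf M(Ex_n-r_nL\delta_n).\tag{2.9}$$

*Proof.* For $m\ge k$, nonexpansiveness gives
$$\|U^n_{m+1,k+1}y_n-U^n_{m,k+1}y_n\|\le\sigma^{m+1-k}\|T_{n,m+1}y_n-y_n\|=O\big(\sigma^{m-k}(1+\|y_n\|)\big).$$
The mappings $x_n\mapsto y_n$ are nonexpansive, and their values at any one point of $\operatorname{dom}B$ are bounded in $n$. So $\|y_n\|=O(1+\|x_n\|)$, and the first assertions follow.

Suppose that $t>0$ and $\delta\in\mathbf H$ satisfy
$$x_n-u_n=t(\delta^1+\delta^2),\quad u_n-y_n=t(\delta^3+\delta^4),\quad v_{n,k}-T_{n,k}v_{n,k}=tE_k^*\eta_k.\tag{2.10}$$
Then $y_n-v_{n,k-1}=\pi_k(y_n-v_{n,k}+tE_k^*\eta_k)$. Iterating this identity and using boundedness in $k$, we get $y_n-v_{n,k}=tg_k$. Consequently
$$w_n=x_n-tE^*\delta,\qquad Ex_n-tL\delta=\big(x_n,u_n,u_n,y_n,(E_kv_{n,k}-tR_k\eta_k)_k\big).\tag{2.11}$$

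Now take $t=r_n$, $\delta^1=\Psi x_n$ and $\delta^3=\kappa Au_n$. Then (2.10) determines $\delta^2\in Bu_n$ and $\delta^4\in N_Cy_n$. For $k\in\mathcal J$ let $\eta_k=(I-T_k)v_{n,k}$. For $k\notin\mathcal J$ let $r_n\eta_k$ be the vector in (2.2) for $v=v_{n,k}$. The $\eta_k$ are bounded in $k$, so $\delta\in\mathbf H$, and (2.11) gives (2.9). □

**Lemma 2.6.** *Assume (2.8). Let $p\in C$ and $e_n=\|x_n-p\|^2$. Suppose that, for large $n$, $\|w_n-p\|^2\le e_n-d_n$ and $\gamma_nd_n\ge-M\alpha_n$. Then $\{x_n\}$ is bounded and, for large $n$,*
$$e_{n+1}\le(1-(1-\theta^2)\alpha_n)e_n-2\alpha_n\langle Gp,x_{n+1}-p\rangle-\gamma_nd_n+O(\sigma^n).\tag{2.12}$$

*Proof.* Let $\hat x=x_{n+1}-\chi_n$. Since $\|f(x_n)-p\|^2\le\theta e_n+\|Gp\|^2/(1-\theta)$, convexity gives $\|\hat x-p\|\le\max\{\|x_n-p\|,M'\}$ for a constant $M'\ge1$. This maximum therefore grows by a factor of at most $1+O(\sigma^n)$ at step $n$, so it is bounded.

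Next write $\hat x-p=h-\alpha_nGp$, where $h=\alpha_n(f(x_n)-f(p))+\beta_n(x_n-p)+\gamma_n(w_n-p)$. Use $\|\hat x-p\|^2\le\|h\|^2-2\alpha_n\langle Gp,\hat x-p\rangle$ and bound $\|h\|^2$ by convexity. Replacing $\hat x$ by $x_{n+1}$ costs $O(\sigma^n)$. □

## 3. Main Results

We call integer intervals $W_j=[n_j,m_j)$ *windows* if $n_j\to\infty$ and $\sum_{n\in W_j}\alpha_n\to1$. The following conditions on the parameters will be used:

- (i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (ii) $\lambda_n=\kappa r_n$, $\tau_n=r_n$, and $\alpha_n,\gamma_n>0$;
- (iii) $\alpha_n/(\gamma_nr_n)=(1+o(1))c_n$, where $0<c_n\to0$ and $\sum|c_{n+1}-c_n|<\infty$;
- (iv) $\gamma_nr_n^2/\alpha_n\to s\in[0,\infty)$.

Conditions (iii) and (iv) imply $r_n\to0$. When $s>0$, (iii) holds for every null sequence $\{r_n\}$ of bounded variation.

**Theorem 3.1.** *Let the data and the sequences $\{x_n\}$, $\{u_n\}$, $\{y_n\}$ be as in Section 2.*

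*(a) Assume (T), $\mathbf Z\ne\emptyset$, and (i)–(iv) with $s>0$. Then the three sequences converge strongly to the point $z_s$ of (2.7). Moreover, the scaled residuals $\delta_n$ of Lemma 2.5 satisfy $\sum_{n\in W_j}\alpha_n\|\delta_n-\zeta_s\|^2\to0$ along any windows.*

*(b) Assume (T), $\mathbf Z\ne\emptyset$, (i)–(iv) with $s=0$, and that $E^*\mathbf ME$ is maximal monotone. Then the three sequences converge strongly to the point $z=P_Zf(z)$.*

*(c) Assume $F\ne\emptyset$, (i), and $\alpha_n=o(\gamma_n\min\{r_n^2,\lambda_n,\tau_n\})$. Then the three sequences converge strongly to the point $z^*=P_Ff(z^*)$.*

Part (c), with $\mathcal J=\emptyset$ and $\tau_n=1$, contains [7, Theorem 3.1]. It is proved by the method of [9, 10] and is included to cover the other side of the threshold.

*Proof.* We prove (a) and (b) together. In (a) put $(z,\zeta)=(z_s,\zeta_s)$. In (b) the set $Z$ is closed and convex, so $z$ is well defined; choose any $\zeta$ with $(z,\zeta)\in\mathbf Z$.

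*Step 1: a second-order estimate.* Let $\varepsilon\in\mathbf MEp$ and $\Delta=\delta_n-\varepsilon$. By (2.3) and (2.9),
$$\langle E^*\Delta,x_n-p\rangle\ge r_n\langle L\Delta+L\varepsilon,\Delta\rangle+\mu\|P\Delta\|^2.$$
Since $w_n-p+r_nE^*\varepsilon=x_n-p-r_nE^*\Delta$, Lemma 2.3 gives, once $r_n\le\mu$,
$$\begin{aligned}\|w_n-p+r_nE^*\varepsilon\|^2&\le\|x_n-p\|^2-r_n^2q(\Delta)-2r_n^2\langle L\varepsilon,\Delta\rangle-2\mu r_n\|P\Delta\|^2\\&\le\|x_n-p\|^2-r_n^2\big(\nu\|\Delta\|^2+2\langle L\varepsilon,\Delta\rangle\big).\end{aligned}\tag{3.1}$$
Take $(p,\varepsilon)=(z,\zeta)$, and put $e_n=\|x_n-z\|^2$, $\Delta_n=\delta_n-\zeta$ and
$$d_n=r_n^2\big(\nu\|\Delta_n\|^2+2\langle L\zeta,\Delta_n\rangle\big)\ge r_n^2\Big(\frac\nu2\|\Delta_n\|^2-\frac2\nu\|L\zeta\|^2\Big).\tag{3.2}$$
By (iv), Lemma 2.6 applies. Thus $\{x_n\}$ is bounded and (2.12) holds with $p=z$.

Fix windows $W_j$. Summing (2.12) and using (3.2), we obtain
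$$\sum_{W_j}\gamma_nr_n^2(1+\|\delta_n\|^2)=O(1).\tag{3.3}$$
We also have
$$x_{n+1}-x_n=-\alpha_nGx_n-\gamma_nr_nE^*\delta_n+\chi_n.\tag{3.4}$$
As $\sum_{W_j}\alpha_n^2\to0$, the Cauchy–Schwarz inequality and (3.3) give
$$\sum_{W_j}\alpha_n\|x_{n+1}-x_n\|\to0.\tag{3.5}$$

*Step 2: averaging.* Fix $x\in H$ and $\varepsilon\in\mathbf Mm$. Let $\ell$ be the affine function in (2.6), and put $a_n=\|x_n-x\|^2$. Below, $M$ denotes constants independent of $n$. Monotonicity and (2.9) yield
$$\langle E^*\delta_n,x_n-x\rangle+\ell(x_n,\delta_n)=\langle\delta_n-\varepsilon,Ex_n-m\rangle\ge-Mr_n(1+\|\delta_n\|^2).$$
Expanding $a_{n+1}$ by (3.4) and inserting this bound, we find
$$-2\gamma_nr_n\ell(x_n,\delta_n)\le a_n-a_{n+1}+M\big(\alpha_n+\sigma^n+\gamma_nr_n^2(1+\|\delta_n\|^2)\big).$$
Multiply by $c_n$ and sum over $W_j$. Summation by parts and (iii) give $\sum_{W_j}c_n(a_n-a_{n+1})\to0$. The other terms on the right tend to zero by (3.3) and $c_n\to0$. Hence
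$$\liminf_j\sum_{W_j}\alpha_n'\,\ell(x_n,\delta_n)\ge0,\qquad\alpha_n':=c_n\gamma_nr_n=(1+o(1))\alpha_n.\tag{3.6}$$
Let $(\bar x_j,\bar\delta_j)$ be the average of $(x_n,\delta_n)$ over $W_j$ with weights $\alpha_n$.

In case (a), (3.3) gives $\sum_{W_j}\alpha_n\|\delta_n\|^2=O(1)$. So the averages are bounded, and $\alpha_n'$ may be replaced by $\alpha_n$ in (3.6). By Lemma 2.4, every weak cluster point of $(\bar x_j,\bar\delta_j)$ lies in $\mathbf Z$. From (2.7), (3.5) and (iv) we get
$$\liminf_j\sum_{W_j}\big(\alpha_n\langle Gz,x_{n+1}-z\rangle+\gamma_nr_n^2\langle L\zeta,\Delta_n\rangle\big)\ge0.$$

In case (b), use only $m=Ex$. Then $\ell(p,\delta)=\langle E^*\varepsilon,x-p\rangle$ does not depend on $\delta$, so $\alpha'_n$ may again be replaced by $\alpha_n$. By maximality of $E^*\mathbf ME$, every weak cluster point of $\bar x_j$ lies in $Z$. Thus $\liminf_j\sum_{W_j}\alpha_n\langle Gz,x_{n+1}-z\rangle\ge0$. Also $\gamma_nd_n\ge-o(\alpha_n)$, by (3.2).

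In both cases, summing (2.12) now gives
$$\limsup_j\Big(e_{m_j}-e_{n_j}+(1-\theta^2)\sum_{W_j}\alpha_ne_n+s\nu\sum_{W_j}\alpha_n\|\Delta_n\|^2\Big)\le0.\tag{3.7}$$

*Step 3: convergence.* Suppose that $\bar e=\limsup e_n>0$. By (i), we can choose windows with $e_{m_j}\to\bar e$. Then $\liminf_j(e_{m_j}-e_{n_j})\ge0$.

By (2.12), $e_{n+1}\le e_n+M(\alpha_n+\sigma^n)$. Hence, for large $j$, we have $e_n\ge\bar e/2$ at all $n\in W_j$ with $\sum_{i=n}^{m_j-1}\alpha_i\le\min\{1/2,\bar e/(4M)\}$. Since $\alpha_n\to0$, these indices have total weight bounded away from zero. This contradicts (3.7).

Therefore $x_n\to z$, and (3.7) also gives the assertion about $\delta_n$. Since $z\in\operatorname{dom}B$ and $r_n\to0$, we have $J_{r_n}z\to z$. It follows that $u_n\to z$ and $y_n\to z$.

*Step 4: proof of (c).* Form $\mathbf H$, $E$ and $L$ with $E_k=I$ and $R_k=0$ for every $k$. The relations (2.5) and (2.11) are algebraic and remain valid. Define $\delta$ by (2.10) with $t=1$, $\delta^1=r_n\Psi x_n$ and $\delta^3=\lambda_nAu_n$. Put
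$$\varepsilon=(r_n\Psi z^*,-r_n\Psi z^*,\lambda_nAz^*,-\lambda_nAz^*,0),\qquad\Delta=\delta-\varepsilon.$$
Since $L\varepsilon=0$ and $E^*\varepsilon=0$,
$$\|x_n-z^*\|^2-\|w_n-z^*\|^2=2\langle\Delta,Ex_n-L\delta-Ez^*\rangle+q(\Delta).$$
Let $\tau_{n,k}=\tau_n$ for $k\in\mathcal J$, and $\tau_{n,k}=1$ otherwise. By (2.11), the inner product is at least
$$\frac\phi{r_n}\|\Delta^1\|^2+\frac\varrho{\lambda_n}\|\Delta^3\|^2+\lambda_n\langle Az^*,y_n-z^*\rangle+\sum_k\frac{\Lambda_k}{2\tau_{n,k}}\|\eta_k\|^2.$$
Use (2.5), the upper bounds on the steps, and $\tau^{-1}-1+\nu_0\ge\nu_0/\tau$ for $0<\tau\le1$. We obtain $\|w_n-z^*\|^2\le\|x_n-z^*\|^2-c'D_n$, with $c'>0$ independent of $n$ and
$$\begin{aligned}D_n={}&\|x_n-u_n\|^2+\|u_n-y_n\|^2+\lambda_n\|Au_n-Az^*\|^2\\&+\lambda_n\langle Az^*,y_n-z^*\rangle+\sum_k\Lambda_k\tau_{n,k}\|v_{n,k}-T_kv_{n,k}\|^2.\end{aligned}$$
All these terms are nonnegative, so Lemma 2.6 applies. Put $h_n=-2\langle Gz^*,x_{n+1}-z^*\rangle-c'\gamma_nD_n/\alpha_n$, with $h_n=0$ if $\alpha_n=0$. By Lemma 2.2 it suffices to prove $\limsup h_n\le0$.

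Otherwise there is a subsequence on which $h_n\ge h>0$ and $x_n\rightharpoonup p$. On it, $D_n=O(\alpha_n/\gamma_n)=o(\min\{r_n^2,\lambda_n,\tau_n\})$. We check that $p\in F$.

- The vectors $(x_n-u_n)/r_n+\Psi u_n-\Psi x_n\in(B+\Psi)u_n$ tend to zero, so $p\in\Omega$.
- We have $Au_n\to Az^*$, whence $Ap=Az^*$. Also $\langle Az^*,p-z^*\rangle=0$. So $p\in\mathrm{VI}(A,C)$.
- For each $k$, both $y_n-v_{n,k}=g_k$ and $v_{n,k}-T_kv_{n,k}$ tend to zero, so $T_kp=p$.

Moreover $x_{n+1}-x_n\to0$ on the subsequence. Hence $h\le-2\langle Gz^*,p-z^*\rangle\le0$, a contradiction. Finally, $\|y_n-z^*\|\le\|u_n-z^*\|\le\|x_n-z^*\|\to0$. □

Our first corollary concerns arbitrary nonexpansive mappings.

**Corollary 3.2.** *Let $\mathcal J=\mathbb N$ and $\sup_k\|T_kx_1-x_1\|<\infty$, and assume (i)–(iv). Then $Z$ consists of the points $p\in C$ with*
$$\Phi(p,v)+\Big\langle\Psi p+\kappa Ap+\sum_k\Lambda_k(p-T_kp),\,v-p\Big\rangle\ge0\qquad\forall v\in C.$$

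1. *The sequence $\{x_n\}$ converges strongly if and only if it is bounded, and this happens if and only if $Z\ne\emptyset$. These conditions always hold when $C$ is bounded.*
2. *If $A=0$ and $Z\neq\emptyset$, the limit is $z=P_Zf(z)$ for every $s\in[0,\infty)$. If moreover $F\ne\emptyset$, then $Z=F$.*

*Proof.* Here $E^*\mathbf ME=B+\Psi+\kappa A+\sum\Lambda_k(I-T_k)$. This is the sum of $B$ and a Lipschitz monotone operator on $H$. It is therefore maximal monotone, and it has a zero if $C$ is bounded. If $Z\ne\emptyset$, Theorem 3.1 gives convergence.

Conversely, let $\{x_n\}$ be bounded. Inequality (3.1) did not use $\mathbf Z\ne\emptyset$. It shows that $\{w_n\}$ is bounded and that, for $\varepsilon\in\mathbf MEp$,
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\gamma_nr_n\langle E^*\varepsilon,w_n-p\rangle+O(\alpha_n+\sigma^n).$$
Here $\alpha_n=o(\gamma_nr_n)$ and $\sum\gamma_nr_n=\infty$. So any weak cluster point $w$ of the averages of $w_1,\dots,w_N$ with weights $\gamma_nr_n$ satisfies $\langle E^*\varepsilon,p-w\rangle\ge0$. By maximality, $w\in Z$.

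For (2), let $z=P_Zf(z)$. Since $B+N_C=B$, there is $(z,\zeta)\in\mathbf Z$ with $\zeta^3=\zeta^4=0$. For $(p,\delta)\in\mathbf Z$, only the second and fourth coordinates of $\delta-\zeta$ can be nonzero, and they are opposite. The corresponding coordinates of $L\zeta$ are equal. Thus $\langle L\zeta,\delta-\zeta\rangle=0$, and $(z,\zeta)$ solves (2.7).

If $p\in Z$ and $p'\in F$, monotonicity of $B+\Psi$ gives
$$\tfrac12\sum_k\Lambda_k\|p-T_kp\|^2\le\sum_k\Lambda_k\langle p-T_kp,p-p'\rangle\le0.$$
Hence $p$ is fixed by every $T_k$, and then $p\in\Omega$. □

A variational inequality can always be moved into the family $\{T_k\}$ as the mapping $P_C(I-\varrho A)$. Corollary 3.2 then gives an iteration for all the data of [7] that finds $z^*$ whenever $F\ne\emptyset$, and still converges strongly when $F=\emptyset$ and $C$ is bounded.

Our second corollary concerns the unrelaxed iteration.

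**Corollary 3.3.** *Let $\mathcal J=\emptyset$, $A=0$ and $T_k=I$ for $k\ge2$. Assume (i)–(iv) with $s>0$.*

1. *Let $T_1=P_Q$ with $Q\subset C$ closed and convex, and let $f\equiv a$. Suppose that $\mathcal Y=\{(p,\xi):\xi\in(B+\Psi)p,\ -\xi\in N_Qp\}$ is nonempty. Then $x_n\to z$, where $(z,\xi^*)$ minimizes $\|p-a\|^2+(s/\pi_1)\|\xi\|^2$ on $\mathcal Y$.*
2. *Let $C=H$, $\Psi=0$ and $\Phi(u,v)=\langle Ku,v-u\rangle$, with $K$ bounded, linear and monotone. If $T_1$ is linear and $I-T_1$ is sectorial, then $\{x_n\}$ converges strongly. If, in particular, $S_n=I\oplus D$ on $H=X\oplus Y$ with $\|D\|<1$, the limit is the point $z\in X_0=\{p\in X:Kp\in Y\}$ satisfying*
$$\langle z-f(z),p\rangle+s\langle(I-D)^{-1}Kz,Kp\rangle=0\qquad\forall p\in X_0.$$

*Proof.* Take $H_k=\{0\}$ for $k\ge2$.

In (1), the map $(p,\delta)\mapsto(p,d)$ sends $\mathbf Z$ onto the closed convex set $\mathcal Y$, and $\eta_1=-d/\pi_1$. Lift $(z,\xi^*)$ to $(z,\zeta)\in\mathbf Z$ with $\zeta^4=0$. Since $P\delta=P\zeta$ on $\mathbf Z$, we get $\langle L\zeta,\delta-\zeta\rangle=\pi_1^{-1}\langle\xi^*,d-\xi^*\rangle$. So (2.7) is the optimality condition for the stated minimum.

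In (2), $0\in F$, so Theorem 3.1(a) applies. In the block case, $\mathbf Z$ is the subspace given by $p\in X_0$, $\delta^2=Kp$, $\delta^1=\delta^3=\delta^4=0$ and $\eta_1=-\Gamma E_1(I-D)^{-1}Kp$. For two of its elements,
$$\langle L\delta,\delta'\rangle=\pi_1\langle R_1\eta_1,\eta_1'\rangle=\langle(I-D)^{-1}Kp,Kp'\rangle.$$
Substitution in (2.7) finishes the proof. □

Two examples show the role of the restrictions in Theorem 3.1.

**Example 3.4** (the threshold is sharp). Let $\alpha_n=(n+1)^{-a}$, $r_n=r_1n^{-\omega}$ and $\gamma_n\to\gamma>0$, where $0<\omega<a\le1$, and assume (ii). Then the scheme with $\mathcal J=\mathbb N$ converges for all data with bounded $C$ *if and only if* $a\le2\omega$.

Sufficiency is Corollary 3.2. Suppose that $a>2\omega$. Choose $m\ge1000$ so that $h=\log4/\log m$ satisfies $(2+h)\omega<a$, and put $t_j=m^{-j}$. On $C=[-1,1]\times[0,1]$ take $f=0$, $\Psi=0$, $T_k=I$, $A\equiv(0,1/\kappa)$ and $\Phi(u,v)=g(v)-g(u)$, where
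$$g(\xi,t)=-t+\sup_{j\ge1}4^{-j}\big(t-t_j(2+(-1)^j\xi)\big).$$
The function $g$ is convex and Lipschitz, and $J_r$ is its proximal mapping on $C$. The supremum is nondecreasing in $t$, so the second coordinate of $J_r(\xi,0)$ is at most $r$. Starting from $x_1=0$, we therefore have $x_n=(\xi_n,0)$ for all $n$.

On the strip $10t_j\le t\le100t_j$, the $j$th term attains the supremum. Indeed, it is at least $0.7\cdot4^{-j}t$, later terms are at most $4^{-j-1}t$, and earlier terms are negative. Hence, for $n\in I_j=\{n:20t_j\le r_n\le40t_j\}$, the point $u_n$ has second coordinate $r_n(1-4^{-j})$, and
$$\xi_{n+1}=\beta_n\xi_n+\gamma_nP_{[-1,1]}\big(\xi_n+(-1)^jt_j^{1+h}r_n\big).$$
On $I_j$, the number $t_j^{1+h}r_n$ is comparable to $n^{-(2+h)\omega}$. Its ratio to $\alpha_n$ and its sum over $I_j$ both tend to infinity. For large $j$, the quantity $(-1)^j\xi_n$ thus increases by at least $\gamma_nt_j^{1+h}r_n/2$ per step until it exceeds $1/2$. So $\{x_n\}$ diverges.

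**Example 3.5** (assumption (T) cannot be omitted from part (a)). Regard $Y=\ell^2(\mathbb C)$ as a real Hilbert space, and let $C=H=\mathbb R\oplus Y$. Put
$$h_j=4^{j^2},\qquad b=(h_j^{-1/2})_j,\qquad D=\operatorname{diag}\Big(\frac{ih_j}{1+ih_j}\Big),\qquad K(\xi,y)=(-\langle b,y\rangle,\xi b).$$
Take $\Phi(u,v)=\langle Ku,v-u\rangle$, $\Psi=A=0$, $f\equiv(1,0)$ and $\mathcal J=\emptyset$. Let $T_1$ be the isometry $I\oplus(2D-I)$, let $\pi_1=1/2$, and let $T_k=I$ for $k\ge2$. Then $S_n=I\oplus D$ and $F=\{0\}$.

With constant parameters $\beta=0$ and $\alpha=\gamma r^2$, the iteration map is a contraction. At its fixed point $x$, the vector $J_rx=(\xi,y)$ satisfies $y=-r\xi(I-\gamma D)^{-1}b$ and $\xi=\gamma/(\gamma+m(\alpha))$, where
$$m(\alpha)=\langle b,(I-\gamma D)^{-1}b\rangle=\sum_j\frac{h_j^{-1}+\alpha h_j}{1+\alpha^2h_j^2}.$$
Along $\alpha=1/h_j$ this tends to $\|b\|^2+1/2$. Along $\alpha=(h_jh_{j+1})^{-1/2}$ it tends to $\|b\|^2$. So the first coordinate $\alpha+\gamma\xi$ of $x$ has two distinct limits.

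Use these values of $\alpha$ in decreasing order. Hold the $l$th value until its total weight exceeds $1$ and the iterate is within $1/l$ of the corresponding fixed point. Then (i)–(iv) hold with $s=1$, but $\{x_n\}$ does not converge even weakly.

**Remark 3.6.** Even if $F\ne\emptyset$, the limit $z_s$ need not belong to $F$; see [10, Example 5.2]. It does, however, tend to $z^*$ as $s\to\infty$. Testing (2.7) with (2.4) gives
$$(1-\theta)\|z_s-z^*\|^2+\frac{s\nu}2\|\zeta_s-\varepsilon_{z^*}\|^2\le\langle Gz^*,z^*-z_s\rangle.$$
So $\{z_s\}$ is bounded and $\zeta_s\to\varepsilon_{z^*}$. Each weak cluster point $p$ satisfies $(p,\varepsilon_{z^*})\in\mathbf Z$, and hence $p\in F$. The right side therefore has nonpositive upper limit.

**Remark 3.7.** Our results go beyond [7] and [10] in three respects.

1. Under (T) and (i)–(iv), the common solution hypothesis is replaced by the existence of a Kuhn–Tucker point, together with maximality when $s=0$. For the fully relaxed scheme this condition is necessary and sufficient, and it is automatic on bounded sets.
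2. The critical limit, found in [10, Theorem 6.1] for a linear model, is identified for every bifunction satisfying (a1)–(a4), two forward operators and infinitely many mappings satisfying (T). We assume (iii) where that theorem assumes $r_{n+1}/r_n\to1$.
3. For such steps, both questions in [10, Section 8] are answered. A nonzero compression replaces the fixed subspace by $X_0$. Arbitrarily slow decay on the complement is admissible for sectorial mappings (Corollary 3.3), but in general it can destroy convergence (Example 3.5).
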